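# Rigidity of embedding with a Lipschitz function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class $F\subset\{-1,1\}^n$ and a Banach space $X$, let $L(F,X)$ be the best Lipschitz constant with which $F$ can be written as a function of the duality between $B_X$ and $B_{X^*}$. We ask how much of $X$ these numbers determine. We prove that every infinite dimensional space which is not isomorphic to a Hilbert space improves on $\ell_2$ by an unbounded factor on suitable classes. We also prove a Ribe type theorem. Suppose that $X$ is superreflexive and that each of $X,Y$ is isomorphic to an $\ell_p$-sum of copies of itself. Then $L(F,X)\le CL(F,Y)$ for some $C$ and all $F$ if and only if the finite dimensional subspaces of $Y$ are uniformly isomorphic to quotients of subspaces of $X$. The proofs use compactness and give no rates.

**Keywords:** embedding with a Lipschitz function, Ribe theorem, factorization norms, Littlestone dimension.

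## 1 Introduction

We compare Banach spaces by their ability to represent classes of binary valued functions. The following measure of this ability was introduced by Mendelson [16].

**Definition 1.1** For $F=\{f_i\}\subset\{-1,1\}^n$ and a Banach space $X$, let $L(F,X)$ be the infimum of $\|\phi\|_{\rm lip}$ over all representations
$$f_i(j)=\phi(x_i^*(x_j)),\qquad x_j\in B_X,\quad x_i^*\in B_{X^*},\quad \phi:\mathbb R\to\mathbb R .$$

If $\phi$ is required to be a truncated linear function, one obtains the reciprocal of the optimal margin $m(F,X)$. Kernel methods in Learning Theory correspond to $X=\ell_2$. By Dvoretzky's theorem, $L(F,Y)\le L(F,\ell_2)$ for every infinite dimensional $Y$, so one would like to know when a change of space brings a real gain. More generally, [16] proposed relating embedding constants to the geometry of the space. We address the following form of that problem.

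**Question 1** *When does one space embed every class as well as another, up to a constant factor?*

Our first result answers this completely when the first space is a Hilbert space.

**Theorem 1.2** *Let $Y$ be an infinite dimensional Banach space. There is $C$ such that $L(F,\ell_2)\le CL(F,Y)$ for all $n$ and all $F\subset\{-1,1\}^n$ if and only if $Y$ is isomorphic to a Hilbert space.*

Thus Hilbert spaces are, up to isomorphism, the only worst infinite dimensional spaces for this kind of embedding. The theorem covers spaces such as the 2-convexified Tsirelson space (see [19]), which has type 2 and whose finite dimensional subspaces are extremely close to Euclidean.

Call $X$ *sum stable* if it is isomorphic to $\ell_p(X)$ for some $1\le p<\infty$. Examples are $\ell_p$, $L_p$, and $\ell_p(Z)$ for any $Z$.

**Theorem 1.3** *Let $X$ and $Y$ be sum stable, possibly with different exponents, and let $X$ be superreflexive. The following are equivalent.*

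1. *There is $C$ such that $L(F,X)\le CL(F,Y)$ for all $n$ and all $F\subset\{-1,1\}^n$.*
2. *There is $C'$ such that every finite dimensional subspace of $Y$ is $C'$-isomorphic to a quotient of a subspace of $X$.*

Among superreflexive sum stable spaces, the function $F\mapsto L(F,X)$ is therefore a complete invariant of the local subquotient structure. For example, it determines whether $X$ is UMD. It also follows that each Schatten class $S_p$, $1<p<\infty$, $p\neq2$, beats each superreflexive Banach lattice by an unbounded factor on suitable classes.

Earlier work used coarser features of the space. The articles [4, 12] concern the margin in $\ell_2$. The bounds of [16] for random classes, and those of [17] for the shattering dimension, see $X$ through its type and the distance of its subspaces to $\ell_1^n$. Bounds of the latter kind are used in [2] to construct a margin learnable class with no learnable linear representation. Type and cotype alone do not separate $S_p$ from $\ell_p$.

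Our theorems are modelled on Kwapień's characterizations of Hilbert spaces and of subquotients of $L_p$ [9, 10], on Ribe's theorem [20], and on its version for quotients [3]. The closest analogue we know is the theorem of Andoni, Krauthgamer and Razenshteyn [1], which derives linear embeddings from efficient sketches of a norm.

The difficulty is that an embedding of $F$ need not respect any linear or metric structure, and $\phi$ is arbitrary. We construct classes labelled by a long random pattern. A function with the permitted Lipschitz constant has room for only boundedly many copies of this pattern. In the limit, the duality of $Y$ is reproduced in $X$ up to one of finitely many distortions, which may vary from entry to entry. A Ramsey type lemma then makes the distortion constant.

Section 2 collects the tools we need. Section 3 constructs the classes and proves that there are finitely many distortions. Section 4 reduces them to one and proves the two theorems.

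## 2 Preliminaries

All spaces are real and nonzero, all matrices are finite, and $[q]=\{1,\dots,q\}$. Functions act on matrices entrywise, and $M\circ N$ is the entrywise product. Put
$$\gamma_Y(N)=\inf\Big\{\max_i\|y_i^*\|\max_j\|y_j\| : N_{ij}=y_i^*(y_j),\ y_j\in Y,\ y_i^*\in Y^*\Big\},$$
and $\gamma_2=\gamma_{\ell_2}$. This quantity dominates the entries of $N$, and does not increase when rows or columns are deleted or repeated. If $Y$ is isometric to $\ell_p(Y)$, then $\gamma_Y$ is a norm, $\gamma_Y(N)\le\sum|N_{ij}|$, and $\gamma_Y(N\otimes Id_q)=\gamma_Y(N)$. Also, $\gamma_2(M\circ N)\le\gamma_2(M)\gamma_2(N)$.

If $P$ is an integer matrix and $w:\mathbb Z\to\{-1,1\}$, linear interpolation of $w$ shows that the class $F$ of rows of $w(P)$ satisfies
$$L(F,Y)\le2\gamma_Y(P).\tag{2.1}$$

Our theorems are invariant under isomorphisms. Hence, until Section 4.2, **$X$ denotes a superreflexive space which is isometric to $\ell_p(X)$ for some $1<p<\infty$.** This includes $X=\ell_2$. We write $\gamma_X\lesssim\gamma_Y$ if $\gamma_X\le C\gamma_Y$ on all matrices for some $C$.

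**Lemma 2.1** *The relation $\gamma_X\lesssim\gamma_Y$ is equivalent to (2) of Theorem 1.3, and implies (1). It holds as soon as $\gamma_X\lesssim\gamma_{Y_0}$ for some closed subspace $Y_0\subset Y$ of finite codimension.*

**Proof.** Assuming (2), lift the vectors and extend the functionals of a factorization to get $\gamma_X\lesssim\gamma_Y$. This gives (1) by rescaling $\phi$.

Conversely, assume $\gamma_X\le C\gamma_Y$ and let $E\subset Y$ be finite dimensional. Choose finitely many $y_j\in B_E$ whose symmetric convex hull contains $B_E/2$, and finitely many $y_i^*\in B_{Y^*}$ which norm $E$ within a factor 2. Write $y_i^*(y_j)=x_i^*(x_j)$ with $\|x_j\|\le1$ and $\|x_i^*\|\le2C$. Then $x_j\mapsto y_j$ defines an operator of norm at most $4C$ on ${\rm span}(x_j)$, and the image of the unit ball contains $B_E/2$. This is (2).

Finally, a finite dimensional complement of $Y_0$ contributes only a bounded number of rank one matrices with entries $O(\gamma_Y(N))$. ■

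**Lemma 2.2** *There is $\eta_0=\eta_0(p)>0$ with the following property. If $M$ is a matrix on $I\times J$ and $\gamma_X(M)>2B$, there are probability measures $\nu$ on $I$ and $\mu$ on $J$ such that $\gamma_X(M|_{I'\times J'})>B$ whenever $\nu(I'),\mu(J')\ge1-\eta_0$.*

**Proof.** Suppose not. By the minimax theorem there is a random rectangle with $\gamma_X(M|_{I'\times J'})\le B$ and $\Pr(i\notin I')+\Pr(j\notin J')\le2\eta_0$ for all $i,j$. Write
$$M=\mathbb E M1_{I'\times J'}+\mathbb EM1_{\{j\notin J'\}}+\mathbb EM1_{\{i\notin I',\,j\in J'\}}.$$
Factoring the last term through $L_p(X)$ gives
$$\gamma_X(M)\le B+\big(2\eta_0+(2\eta_0)^{1-1/p}\big)\gamma_X(M),$$
which is a contradiction for small $\eta_0$. ■

We shall use Mazur's construction. Let $Y$ be infinite dimensional. Given finite dimensional $E_1,\dots,E_l\subset Y$, choose a closed subspace $Y_l$ of finite codimension such that $\|e\|\le2\|e+y\|$ for $e\in E_1+\dots+E_l$ and $y\in Y_l$. We say that $E_1,\dots,E_k$ are *successive* if $E_{l+1}\subset Y_1\cap\dots\cap Y_l$ for every $l$. The coordinate projections of their sum then have norm at most 4. Hence, for matrices on common index sets,
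$$\gamma_Y(N_1+\dots+N_k)\le4k^2\max_l\gamma_{E_l}(N_l).\tag{2.2}$$
Together with Dvoretzky's theorem, this gives
$$\gamma_Y(N+M)\le32\max\{\gamma_Y(N),\gamma_2(M)\}.\tag{2.3}$$

The *Littlestone dimension* [13] of a binary class is the largest depth of a complete binary decision tree all of whose branches are realized by the class. It dominates the VC dimension.

**Definition 2.3** A colouring $c:I\times J\to[r]$ is *$d$-stable* if the columns, viewed as binary functions $(i,t)\mapsto1_{\{c(i,j)>t\}}$ on $I\times[r]$, have Littlestone dimension at most $d$, and the same holds for the rows.

**Lemma 2.4** *Suppose that $\gamma_X(M)\le B$ and that the entries of $M$ lie in $r$ intervals at mutual distance at least $g>0$, numbered from left to right. Then the colouring of the entries by these intervals is $d$-stable, where $d=d(X,B,g)$.*

**Proof.** Factor $M$ with vectors in $B_X$ and functionals of norm at most $2B$. Given a decision tree for the columns, assign to each leaf the vector of a column realizing it, and to each node the average of the leaves below it. Siblings are at distance at least $g/2B$. By James's theorem [8], the depth of such a tree in the ball of a superreflexive space is bounded. For the rows, argue in $X^*$. ■

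Finally, let $V$ be a finite set and give $[q]^V$ the uniform measure. Let $\mathbb E_S$ be the conditional expectation given the coordinates in $S\subset V$. Put
$$\Delta_R=\sum_{S\subset R}(-1)^{|R\setminus S|}\mathbb E_S,\qquad \Pi_m=\sum_{|R|=m}\Delta_R .$$

**Theorem 2.5** (Pisier [18]) *There is $\kappa\ge1$, independent of $q$ and $V$, such that $\Pi_1$ and $\Pi_2$ have norm at most $\kappa$ on $L_p([q]^V;X)$.*

To be precise, [18] shows that a convolution semigroup of symmetric probability measures on a compact abelian group is bounded and holomorphic in a sector on the complexified $L_p(X)$, whenever $X$ has nontrivial type. Apply this on $\mathbb T^{\mathbb N}$ to the semigroup which resamples each coordinate with probability $1-e^{-t}$. On step functions it equals $\sum_me^{-mt}\Pi_m$. Each $\Pi_m$ is recovered by integrating over a vertical segment of length $2\pi$ in the sector.

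## 3 Rigid classes

Let $P$ and $(P_v)_{v\in V}$ be integer matrices on $I\times J$, and let $w:\mathbb Z\to\{-1,1\}$. Consider the *score matrix*
$$P_{ij}+\sum_{v:\,g_v=h_v}(P_v)_{ij},$$
with rows $(i,h)\in I\times[q]^V$ and columns $(j,g)\in J\times[q]^V$. Let $F_q$ be the class of rows obtained by applying $w$ to this matrix.

### 3.1 Local linearity

We first make an embedding of $F_q$ homogeneous. A similar combination of Ramsey's theorem and stability is used in communication complexity [5]. For $v\notin S$, write $\partial_v\psi(S)=\psi(S\cup\{v\})-\psi(S)$.

**Lemma 3.1** *Suppose that $L(F_q,X)<\Lambda$ for every $q$. There are a 1-Lipschitz $\phi$ and matrices $\psi(S)$ on $I\times J$ such that, for all disjoint $S,U\subset V$ and all $i,j$,*
$$\phi(\psi(S))=w\Big(P+\sum_{v\in S}P_v\Big),\qquad\gamma_X(\psi(S))\le\Lambda,\tag{3.1}$$
$$\gamma_X\Big(\sum_{v\in U}\partial_v\psi(S)\Big)\le\kappa\Lambda,\qquad \sum_{v\notin S}|\partial_v\psi_{ij}(S)|\le2\kappa\Lambda,\tag{3.2}$$
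$$\sum_{v,v'\notin S,\ v\ne v'}|\partial_v\partial_{v'}\psi_{ij}(S)|\le70\kappa\Lambda\sqrt{|V|}.\tag{3.3}$$
*If $X=\ell_2$, then moreover $\psi(S)=\sum_{R\subset S}c(R)$ with $\sum_R|c_{ij}(R)|\le\Lambda$.*

**Proof.** After rescaling, $F_q$ is represented by a 1-Lipschitz $\phi_q$ and a matrix $K_q$ with $\gamma_X(K_q)\le\Lambda$. The *order type* of $(h,g)$ is the element of $\{<,=,>\}^V$ which compares their coordinates. A pair of a given order type amounts to a choice of a subset of $[q]$ of size one or two for each $v$.

Fix $q_0$ and $\varepsilon>0$. By the product Ramsey theorem [6], for large $q$ one can keep $q_0$ letters in each coordinate so that $K_q$ is determined, up to $\varepsilon$, by $i,j$ and the order type. Let $q_0\to\infty$ and $\varepsilon\to0$ along a subsequence on which these finitely many values and the functions $\phi_q$ converge. We obtain one $\phi$ and one system of values, depending only on $i,j$ and the order type, which represent every $F_q$ with $\gamma_X\le\Lambda$.

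Freeze $i,j$ and all coordinates but one. In the remaining coordinate, use odd letters for rows and even letters for columns. This gives arbitrarily large threshold matrices with two values. Thresholds have unbounded Littlestone dimension, so the two values coincide by Lemma 2.4. Thus the entries have the form $\psi_{ij}(\{v:g_v=h_v\})$, and (3.1) holds.

Write these entries as $z_i^*(h)(z_j(g))$ with $\|z_j(g)\|\le1$ and $\|z_i^*(h)\|\le\Lambda+1/q$. Independent letters agree with probability $1/q$, so
$$\psi_{ij}(S)=\lim_{q\to\infty}\mathbb E\,z_i^*(g)\big((\mathbb E_Sz_j)(g)\big).$$
Hence $\psi(S)=\sum_{R\subset S}c(R)$, where $c(R)$ is the same limit with $\Delta_R$ in place of $\mathbb E_S$. In a Hilbert space the $\Delta_R$ are mutually orthogonal projections, and the last assertion follows from the Cauchy–Schwarz inequality.

In general, applying Theorem 2.5 to $\Pi_m\mathbb E_U$ gives
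$$\gamma_X\Big(\sum_{R\subset U,\ |R|=m}c(R)\Big)\le\kappa\Lambda,\qquad m=1,2.$$
The case $m=1$ gives (3.2) for $S=\emptyset$.

The case $m=2$ bounds the sum of $c_{ij}(\{v,v'\})$ over a product of two disjoint sets by $3\kappa\Lambda$. Hence, for any signs,
$$\sum_{v\notin U}\Big|\sum_{v'\in U}\pm c_{ij}(\{v,v'\})\Big|\le12\kappa\Lambda ,$$
where the sign depends on $v'$ only. Average over the signs, apply the Khintchine and Cauchy–Schwarz inequalities, and average over $U$. This gives (3.3) for $S=\emptyset$. For general $S$, freeze $g_v=h_v$ for $v\in S$ and repeat the argument. ■

From now on $W$ is a large integer and $D=W^{20}$.

**Lemma 3.2** *In Lemma 3.1, suppose that $|V|,\Lambda\le KD$ and that $W$ is large in terms of $K$ and $X$. Fix $i,j,S$. Let $U,U'\subset V\setminus S$ be disjoint sets with at least $D/W^2$ elements each, on which $\partial_v\psi_{ij}(S)$ is within $1/20W$ of $\alpha$ and $\beta$, respectively. Then for all integers $0\le t,s\le W$, one can add $t$ elements of $U$ and $s$ elements of $U'$ to $S$ so that the resulting set $S'$ satisfies*
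$$|\psi_{ij}(S')-\psi_{ij}(S)-\alpha t-\beta s|\le1/4 .$$
*For $s=0$ the set $U'$ is not needed.*

**Proof.** Choose the new elements $e_1,\dots,e_{t+s}$ at random, without repetition. By telescoping twice,
$$\psi(S')-\psi(S)-\sum_l\partial_{e_l}\psi(S)=\sum_{l<l'}\partial_{e_l}\partial_{e_{l'}}\psi(S\cup\{e_1,\dots,e_{l-1}\}).$$
Given $e_1,\dots,e_{l-1}$, the pair $(e_l,e_{l'})$ is uniform on a set of at least $D^2/2W^4$ pairs. By (3.3), the $(i,j)$ entry of each term on the right has expected modulus $O(W^4/\sqrt D)$. There are at most $2W^2$ terms, so their sum is $o(1)$ for some choice. Finally, $\sum_l\partial_{e_l}\psi_{ij}(S)$ is within $1/10$ of $\alpha t+\beta s$. ■

### 3.2 A pattern with few copies

Fix an integer $A\ge2$. A *window* is a multiple $u$ of $W$ with $0\le u<W^{21}$. Given $w$ and a 1-Lipschitz $\phi$, a *copy* is a triple $(u,\xi,\alpha)$ such that $u$ is a window, $|\alpha|\le A$, and
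$$\phi(\xi+\alpha t)\,w(u+t)\ge3/4\qquad\text{for }t=0,\dots,W-1 .$$

**Lemma 3.3** *Given $A$ and $\varepsilon>0$, for all large $W$ there is $w:\mathbb Z\to\{-1,1\}$ with the following properties.*

(a) *For every window $u$ and integer $0<|n|\le W/4$, there is $t$ with $t,t+n\in[W/4,3W/4)$ and $w(u+t)\ne w(u+t+n)$.*

(b) *Let $\phi$ be 1-Lipschitz, and consider a family of copies whose points $\xi$ lie in an interval of length $\ell$. Suppose that any two members with the same window satisfy $|\alpha-\alpha'|\ge\varepsilon$ or $|\xi-\xi'|>AW$. Then the family has at most $8\ell/W+8A$ members.*

**Proof.** Choose $w$ uniformly at random. A partial injection of $\mathbb Z$ consisting of $m$ pairs, with no fixed points, contains at least $m/3$ disjoint pairs. So $w$ agrees along all its pairs with probability at most $2^{-m/3}$. A union bound gives (a) with probability $1-o(1)$.

For (b), it suffices to exclude $8A$ members whose points $\xi$ lie in an interval of length $AW$. Translating $\phi$, we take this interval to be $[0,AW]$. By (a) with $n=1$, every copy has $|\alpha|\ge3/2$.

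Round each $\xi$ to a multiple of $1/10$ and each $\alpha$ to a multiple of $1/10W$. The points $\xi+\alpha t$ move by at most $1/10$, so two of them in the same cell $[n,n+1)$ carry the same value of $w$. Each copy occupies $W$ distinct cells, and at most $4AW$ cells are available. Counting coincidences, two of the $8A$ copies share at least $W/8A$ cells.

The shared cells define a partial injection $u+t\mapsto u'+t'$ along which $w$ agrees. A fixed point requires $u=u'$ and $t=t'$. In that case the rounded slopes differ by at least $\varepsilon/2$, so there are at most $4/\varepsilon+1$ fixed points. The injection is determined by the two rounded triples, for which there are polynomially many choices in $W$. Each has probability at most $2^{-(W/8A-4/\varepsilon-1)/3}$, and a union bound completes the proof. ■

### 3.3 Finitely many slopes

**Proposition 3.4** *Let $Y$ be isometric to $\ell_{p'}(Y)$ for some $1\le p'<\infty$, and suppose that $L(\cdot,X)\le CL(\cdot,Y)$. There are $A$ and a function $\lambda:B_{Y^*}\times B_Y\to\mathbb R\setminus\{0\}$ with finite range, such that all finite submatrices of $\lambda(y^*,y)$ and of $\lambda(y^*,y)\,y^*(y)$ have $\gamma_X\le A$.*

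**Proof.** We may assume $C\ge1$. Put $L=11C$ and $A=\lceil2\kappa L\rceil+2$. Fix $\varepsilon>0$ and finite sets $I\subset B_{Y^*}$, $J\subset B_Y$. Let $N$ be their duality matrix, and set
$$n_0=|I||J|,\qquad Q=(A+1)n_0,\qquad T=QD.$$
Take $W$ large in terms of all the preceding data, and take $w$ from Lemma 3.3.

Let $V$ be the disjoint union of sets $V_0,V_1,V_2$ of size $D$. On these three sets, let $P_v$ have entries $1$, $Q$ and $\lfloor QN_{ij}\rfloor$, respectively. Enlarge the row index $i$ to a pair $(u,i)$, where $u<T$ is a window, and let $P$ have entries $u$. The score matrix satisfies $\gamma_Y\le T+D+T+2T\le5T$. By (2.1), Lemma 3.1 applies with $\Lambda=LT$.

Fix $u$ and write $\beta_v=\partial_v\psi(\emptyset)$, a matrix on $I\times J$. Put $K=\lceil8\kappa LQn_0\rceil$, and split $[-K,K]$ into intervals of length $1/20W$. Call $v\in V_a$ *typical for $(i,j)$* if $\beta_v(i,j)$ lies in one of these intervals, and that interval contains $\beta_{v'}(i,j)$ for at least $D/W^2$ elements $v'\in V_a$. By (3.2), the number of atypical elements of $V_a$ is at most
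$$\frac D{4n_0}+\frac{40KD}W\le\frac D{2n_0}.$$
Let $\alpha_{ij}=\beta_v(i,j)$ for some $v\in V_0$ which is typical for $(i,j)$. We claim that
$$|\beta_v(i,j)-(P_v)_{ij}\alpha_{ij}|<1\quad\text{whenever }v\in V_1\cup V_2\text{ is typical for }(i,j).\tag{3.4}$$

Abbreviate the three numbers in (3.4) as $\beta,m,\alpha$, and let $\xi$ be the corresponding entry of $\psi(\emptyset)$. By Lemma 3.2 and (3.1),
$$\phi(\xi+\alpha t+\beta s)\,w(u+t+ms)\ge3/4\qquad(0\le t,s\le W).\tag{3.5}$$
In particular $|\alpha|\ge3/2$, by Lemma 3.3(a). Since $|\alpha|\le K$, Dirichlet's theorem gives integers $1\le s\le K$ and $n$ with $|s(\beta-m\alpha)-n\alpha|<1$. Both $n$ and $ms$ are bounded independently of $W$.

If $t,t+n\in[W/4,3W/4)$, the points $\xi+\alpha(t-ms)+\beta s$ and $\xi+\alpha(t+n)$ are less than 1 apart. Hence (3.5) gives $w(u+t)=w(u+t+n)$. Lemma 3.3(a) forces $n=0$, which proves (3.4).

At least half of each of $V_1,V_2$ is typical for all $(i,j)$ simultaneously. Averaging (3.4) over these elements and using (3.2), we get
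$$\gamma_X(Q\alpha),\ \gamma_X(\lfloor QN\rfloor\circ\alpha)\le2\kappa LQ+n_0 .$$
By the choice of $Q$, it follows that $\gamma_X(\alpha)\le A$, and then that $\gamma_X(N\circ\alpha)\le A$.

In particular $|\alpha_{ij}|\le A$. So (3.5) with $s=0$ gives, for each $(i,j)$, a copy with window $u$, slope $\alpha_{ij}$ and $|\xi|\le LT$. There are $T/W$ windows, and Lemma 3.3(b) allows at most $16LT/W+8A\le17LT/W$ copies. Hence for some $u$, every $\varepsilon$-separated set of entries of $\alpha$ has at most $17L$ elements.

Take this matrix $\alpha$, and pass to a pointwise limit along an ultrafilter as $I,J$ increase and $\varepsilon\to0$. The limit $\lambda$ has at most $17L$ values, satisfies $|\lambda|\ge3/2$, and inherits both norm bounds. ■

### 3.4 Finitely many analytic functions

The last proof used sum stability to multiply $N$ by equality matrices. For a general $Y$ we can only add them, and the distortions need no longer be linear.

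**Proposition 3.5** *Let $Y$ be infinite dimensional and suppose that $L(\cdot,\ell_2)\le CL(\cdot,Y)$. There are real analytic functions $H_1,\dots,H_r$ on $[-1,1]$, with distinct values and nonzero derivatives at $0$, and a map $c:B_{Y^*}\times B_Y\to[r]$, such that all finite submatrices of $H_{c(y^*,y)}(y^*(y))$ have $\gamma_2\le1$.*

**Proof.** Assume $C\ge1$, and put $L=129C$ and $A=\lceil8\kappa L\rceil$. Fix $I,J,N$ as before and take $w$ from Lemma 3.3 with $\varepsilon=1$. Let $|V|=D$, $P=\lfloor DN/10\rfloor$, and let every $P_v$ be the all ones matrix. For large $W$, the score matrix is $DN/10$ plus a matrix with $\gamma_2\le2D$. By (2.3) and (2.1), Lemma 3.1 applies with $\Lambda=LD$.

Normalize its coefficients by $\hat c=c/\Lambda$. For a given entry, put
$$e_v=\sum_{R\ni v}2^{-|R|/2}|\hat c_{ij}(R)|,$$
so that $\sum_ve_v\le2$. Deleting at most $2W|I||J|$ elements of $V$, we obtain a set $U$ on which $e_v\le1/W$ for every entry. Define
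$$m(\rho)=\sum_{R\subset U}\rho^{|R|}\hat c(R).$$
For $0\le\rho\le1$ this is an average of matrices $\psi(S)/\Lambda$, so $\gamma_2(m(\rho))\le1$. Each entry of $m$ is bounded by 1 on the complex unit disc.

Let $S$ be a uniformly random subset of $U$ of size $\rho|U|$, where $\rho\le1/2$. As $W\to\infty$, we have $\Pr(R\subset S)=\rho^{|R|}+o(1)$, uniformly in $R\subset U$ and $\rho$. Thus $\psi_{ij}(S)/\Lambda$ has mean $m_{ij}(\rho)+o(1)$ and variance at most
$$o(1)+\sum_{R,R'\subset U,\ R\cap R'\neq\emptyset}2^{-(|R|+|R'|)/2}|\hat c_{ij}(R)\hat c_{ij}(R')|\le o(1)+\sum_{v\in U}e_v^2=o(1).$$
So some $S$ of this size satisfies $\psi_{ij}(S)/\Lambda=m_{ij}(\rho)+o(1)$.

By (3.2), at least $D/4$ elements $v\notin S$ have $|\partial_v\psi_{ij}(S)|\le A$. By pigeonhole, at least $D/W^2$ of these derivatives lie in one interval of length $1/20W$. If $u=P_{ij}+|S|$ is a window, Lemma 3.2 therefore gives a copy with window $u$ and $\xi=\psi_{ij}(S)$.

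Let $W\to\infty$ along a subsequence on which every $m_{ij}$ converges locally uniformly in the disc. Keep the notation $m_{ij}$ for the limit, and set
$$h_{ij}(s)=m_{ij}(s-N_{ij}/10),\qquad |s|<0.9.$$
We have shown that, for every $(i,j)$ and every window with $u/D\in[0.2,0.3]$, there is a copy with
$$\xi=\Lambda\big(h_{ij}(u/D)+o(1)\big).$$
There are $(1+o(1))D/10W$ such windows. Lemma 3.3(b) now has two consequences.

First, if $h_{ij}$ has oscillation $\omega$ on $[0.2,0.3]$, its copies lie in an interval of length $LD(\omega+o(1))$. Hence $\omega\ge1/80L$.

Second, suppose that $r$ of the functions $h_{ij}$ are distinct. By analyticity, their values are separated by a fixed positive number at $u/D$ for at least $D/20W$ of the windows. For large $W$, the corresponding copies of each such window are more than $AW$ apart. Hence $rD/20W\le17LD/W$, that is, $r\le340L$.

Pass to a limit along an ultrafilter as $I,J$ increase, using Montel's theorem. Both conclusions persist. We obtain distinct nonconstant analytic functions $h_1,\dots,h_r$ and a map $c$ such that all finite submatrices of $h_{c(y^*,y)}(\rho+y^*(y)/10)$ have $\gamma_2\le1$, for every $0<\rho<1/2$. Choose $\rho$ at which the $h_c$ have distinct values and nonzero derivatives, and put $H_c(s)=h_c(\rho+s/10)$. ■

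## 4 Removing the colours

In both propositions the choice of distortion is a stable colouring, by Lemma 2.4. The next lemma finds a monochromatic rectangle which may be very small, but which has large projections. Its proof uses regular partitions for bounded VC dimension, as in [14], and a bound on the number of drops in rank, in the spirit of [15].

**Lemma 4.1** *For all $d,r$ and $\eta>0$ there is $k$ with the following property. Let $(I_{ab},\nu_{ab})$ and $(J_{ab},\mu_{ab})$, $a,b\in[k]$, be finite probability spaces. Take as rows the tuples $(a,(i_{ab})_{b\le k})$ and as columns the tuples $(b,(j_{ab})_{a\le k})$. Then for every $d$-stable $r$-colouring there are $a,b$ and a monochromatic rectangle, whose rows begin with $a$ and whose columns begin with $b$, such that its projections to $I_{ab}$ and $J_{ab}$ have measure at least $1-\eta$.*

**Proof.** Discard points of measure zero. A random column has $b$ uniform and, given $b$, independent coordinates $j_{ab}\sim\mu_{ab}$. Random rows are defined in the same way. Let $m$ be a large integer, and put
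$$m_0=1,\qquad m_l=m^{2^l}\ \ (l\ge1),\qquad\delta_l=m_{l+1}^{-3}.$$
The constants $C_0,C_1$ below depend only on $d$ and $r$.

*Partitions.* The sets of rows on which two columns disagree form a family of bounded VC dimension. By the $\varepsilon$-net theorem [7], there is a set of $O_{d,r}(\delta_l^{-2})$ rows such that two columns which agree on it disagree on measure at most $\delta_l$. Let $\mathcal A_l$ partition the columns according to $b$ and their colours on the sets chosen at stages $0,\dots,l$. By the Sauer–Shelah lemma, there are at most $m_{l+1}^{C_0}$ cells for each $b$. Partition the rows in the same way.

Let $c_l$ be the colouring which assigns to each product of two stage $l$ cells its most frequent colour. Resampling a random column within its cell, and then a random row, changes the colour with probability at most $2\delta_l$. Hence
$$\Pr(c_l\ne c)\le2\delta_l.\tag{4.1}$$
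In particular, $c_l=c$ everywhere when $l$ is large.

*Entropy.* Let $A_l\in\mathcal A_l$ be the cell of a random column, and let $\mathsf H$ denote Shannon entropy. A cell of $\mathcal A_{l-1}$ has at most one subcell with the same Littlestone dimension, since two such subcells would give a deeper tree. Let $\pi_l$ be the probability that the dimension drops at stage $l\ge1$. Then $\sum_l\pi_l\le d$, and
$$\mathsf H(A_0\mid b)\le C_0\log m_1,\qquad \mathsf H(A_l\mid A_{l-1})\le1+2C_0\pi_l\log m_l .$$
Since $\log m_l$ grows geometrically, these bounds give
$$\sum_{l\ge1}\frac{\mathsf H(A_l\mid b)}{\log m_l}\le C_1.\tag{4.2}$$

*A random rectangle.* Let $\sigma_{-1}$ be the law of a random column. At stage $l\ge0$, draw $m_l$ independent columns from $\sigma_{l-1}$. Let $\sigma_l$ be the average of the measures $\sigma_{-1}(\cdot\mid A)$ over their cells $A\in\mathcal A_l$. Then $(\sigma_l)$ is a martingale, and each drawn column has law $\sigma_{-1}$. Since $m_0=1$, all drawn columns begin with the same $b$. Run the same process independently on the rows, and let $a$ be their common first entry.

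By (4.1), the probability that $c_{l+1}\neq c_l$ at some pair drawn at stage $l+1$ is at most $4m_{l+1}^2\delta_l=4/m_{l+1}$. These probabilities sum to less than $1/2$. If none of these events occurs, then by induction $c_l$ is constant on the product of the supports at every stage. Stopping at a stage where $c_l=c$, we get a monochromatic rectangle.

*Its projections.* Let $Z_l$ be the density, with respect to $\mu_{ab}$, of the projection of $\sigma_l$ to $J_{ab}$. Let $f_A$ be the corresponding density for $\sigma_{-1}(\cdot\mid A)$. The index $a$ is uniform and independent of the column process, and the coordinates of a column are independent given $b$. So the mutual information between $j_{ab}$ and $A_l$, averaged over $a$ and $b$, is at most
$$\iota_l=\mathsf H(A_l\mid b)/k.$$
By Pinsker's inequality, $\mathbb E\|Z_0-1\|_1\le\sqrt{2\iota_0}$.

For $l\ge1$, the function $Z_l$ is an average of $m_l$ conditionally independent densities $f_A$ with mean $Z_{l-1}$. Split each $f_A$ according to whether it exceeds $\sqrt{m_l}$, and use the variance for the lower part. This gives
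$$\mathbb E\|Z_l-Z_{l-1}\|_1\le m_l^{-1/4}+2\Pr\big(f_{A_l}(j_{ab})>\sqrt{m_l}\big)\le m_l^{-1/4}+\frac{4(\iota_l+1)}{\log m_l}.$$
The last step is Markov's inequality, since $\mathbb E\log_+f_{A_l}(j_{ab})\le\iota_l+1$. By (4.2), at every stage
$$\mathbb E\|Z_l-1\|_1\le\sqrt{\frac{2C_0\log m_1}k}+\frac{4C_1}k+\sum_{l'\ge1}m_{l'}^{-1/4}+\frac4{\log m}.$$
Choose $m$, and then $k$, so that this is at most $\eta/4$. Since $\mu_{ab}(Z_l=0)\le\|Z_l-1\|_1$, the projection to $J_{ab}$ is too small with probability at most $1/4$. The same holds for the rows, so all three requirements are met with positive probability. ■

**Theorem 4.2** *Let $Y$ be infinite dimensional and let $H_1,\dots,H_r:[-\delta,\delta]\to\mathbb R$. Suppose that every $N$ with $\gamma_Y(N)\le\delta$ has a $d$-stable colouring $c$ for which the matrix $H_{c(i,j)}(N_{ij})$ has $\gamma_X\le B$. Then there are a single colour $c$, a number $\delta'>0$ and a closed subspace $Y_0$ of finite codimension such that $\gamma_X(H_c(N))\le2B$ whenever $\gamma_{Y_0}(N)\le\delta'$.*

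**Proof.** Take $k$ from Lemma 4.1 with $\eta=\eta_0/r$, and put $\delta'=\delta/8k^4$. Suppose that the conclusion fails.

Given $Y_0$, choose a violating matrix for each colour. Pooling their vectors and functionals, we get a finite dimensional $E\subset Y_0$ and one matrix $N$ with $\gamma_E(N)\le2\delta'$ and $\gamma_X(H_c(N))>2B$ for every $c$. Average the $r$ pairs of measures given by Lemma 2.2. This yields $\nu,\mu$ such that
$$\gamma_X\big(H_c(N)|_{I'\times J'}\big)>B\quad\text{for every }c,\text{ whenever }\nu(I'),\mu(J')\ge1-\eta.\tag{4.3}$$

Choose $k^2$ such matrices $N_{ab}$, on sets $I_{ab}\times J_{ab}$, in successive subspaces. On the rows and columns of Lemma 4.1, define a matrix whose entry at a row beginning with $a$ and a column beginning with $b$ is $N_{ab}(i_{ab},j_{ab})$. By (2.2), it has $\gamma_Y\le8k^4\delta'=\delta$.

Apply the hypothesis and then Lemma 4.1. The resulting monochromatic rectangle contains $H_c(N_{ab})|_{I'\times J'}$ as a submatrix, where $I'$ and $J'$ have measure at least $1-\eta$. This contradicts (4.3). ■

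### 4.1 Proofs of the main theorems

**Proof (of Theorem 1.3).** Lemma 2.1 shows that (2) implies (1). Assume (1), and replace $X$ and $Y$ by their respective $\ell_p$-sums. Let $\lambda_1<\dots<\lambda_r$ be the values of the function in Proposition 3.4. By Lemma 2.4, the colouring by these values is $d$-stable on all finite submatrices, for a fixed $d$.

Apply Theorem 4.2 with $\delta=1/2$ and $H_c(s)=\lambda_cs$. Since $\lambda_c\neq0$, it gives $\gamma_X\lesssim\gamma_{Y_0}$ for some $Y_0$ of finite codimension. Lemma 2.1 now gives (2). ■

For Theorem 1.2 it remains to invert an analytic function.

**Lemma 4.3** *Let $Y$ be infinite dimensional, and let $H$ be real analytic near $0$ with $H'(0)\neq0$. If $\gamma_2(H(N))\le B$ whenever $\gamma_Y(N)\le\delta$, then $\gamma_2\lesssim\gamma_Y$.*

**Proof.** Normalize $H'(0)=1$, and decrease $\delta$ so that $H$ is holomorphic with $|H'-1|\le1/2$ on $\{|z|\le2\delta\}$. For a real random variable $\zeta$ with $|\zeta|\le\delta$, put
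$$G(z)=\mathbb E\big(H(z+\zeta)-H(\zeta)\big).$$
Then $|G'-1|\le1/2$ on $\{|z|\le\delta\}$. So $G$ is injective there, and its image contains the disc of radius $\delta/2$. By Cauchy's estimates, the $n$-th Taylor coefficient of $G^{-1}$ is at most $\delta(2/\delta)^n$ in modulus. Since $\gamma_2$ is submultiplicative, every $M$ with entries in $[-\delta,\delta]$ satisfies
$$\gamma_2(G(M))\le\delta/4\ \Longrightarrow\ \gamma_2(M)\le\delta.\tag{4.4}$$

Suppose that $\gamma_2\lesssim\gamma_Y$ fails. By Lemma 2.1 it fails for every closed subspace of finite codimension. Take $k$ large and $\delta'=\delta/4k^2$. Choose successive subspaces $E_1,\dots,E_k$ and matrices $N_l$ with $\gamma_{E_l}(N_l)\le\delta'$ and $\gamma_2(N_l)>2\delta$. Let $\nu_l,\mu_l$ be the measures which Lemma 2.2 gives for $N_l$.

On the products of the index sets, put $N=\sum_lN_l(i_l,j_l)$. By (2.2), $\gamma_Y(N)\le\delta$. Hence
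$$H(N)=\langle y(i_1,\dots,i_k),z(j_1,\dots,j_k)\rangle,\qquad\|y\|^2,\|z\|^2\le2B.$$
With respect to the product measures, put $z_l(j)=\mathbb E(z\mid j_l=j)-\mathbb Ez$, and define $y_l(i)$ in the same way. By orthogonality, some $l$ satisfies $\mathbb E\|y_l\|^2+\mathbb E\|z_l\|^2\le4B/k$. Thus $\|y_l\|^2,\|z_l\|^2\le4B/k\eta_0$ on sets $I',J'$ of measure at least $1-\eta_0$.

Define $G$ using $\zeta=\sum_{l'\neq l}N_{l'}(i_{l'},j_{l'})$. The matrix $\langle y_l(i),z_l(j)\rangle$ is obtained from $G(N_l)$ by subtracting its row and column means and adding its total mean. Each of these three corrections has rank one and entries at most $3\delta'/2$ in modulus. Therefore, for large $k$,
$$\gamma_2\big(G(N_l)|_{I'\times J'}\big)\le\frac{4B}{k\eta_0}+\frac{9\delta'}2\le\frac\delta4 .$$
By (4.4), $\gamma_2(N_l|_{I'\times J'})\le\delta$. This contradicts the choice of $\nu_l$ and $\mu_l$. ■

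**Proof (of Theorem 1.2).** If $Y$ is isomorphic to a Hilbert space, the inequality is immediate. Conversely, take the functions $H_c$ from Proposition 3.5. Choose $0<\delta<1$ so that their ranges on $[-\delta,\delta]$ are disjoint, and number them from left to right. By Lemma 2.4, the hypothesis of Theorem 4.2 holds with $X=\ell_2$.

Theorem 4.2 and Lemma 4.3 give $\gamma_2\lesssim\gamma_{Y_0}$ for some $Y_0$ of finite codimension. By Lemma 2.1, the finite dimensional subspaces of $Y$ are uniformly isomorphic to Euclidean spaces. An ultrafilter limit of the corresponding inner products is an equivalent Hilbertian norm on $Y$. ■

### 4.2 Two consequences

Property (2) of Theorem 1.3 transfers all factorizations from $Y$ to $X$. Also, boundedness of the vector valued extension of an operator is a local property which passes to subspaces and quotients. This gives the following.

**Corollary 4.4** *Let $X,Y$ be as in Theorem 1.3, and suppose that $L(\cdot,X)\le CL(\cdot,Y)$. Then $m(\cdot,Y)\le C'm(\cdot,X)$ for some $C'$. Moreover, every operator between scalar $L_s$ spaces, $1\le s<\infty$, with a bounded $X$-valued extension has a bounded $Y$-valued extension. In particular, if $X$ is UMD then so is $Y$.*

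**Corollary 4.5** *Let $1<p<\infty$, $p\ne2$, and let $X$ be a superreflexive Banach lattice. For every $C$ there is a class $F$ with $L(F,X)>CL(F,S_p)$.*

**Proof.** Suppose not. Since $X\subset\ell_2(X)$ and $\ell_p(S_p)\subset S_p$ isometrically, Corollary 4.4 applies to $\ell_2(X)$ and $\ell_p(S_p)$. For independent random signs $\varepsilon_i,\varepsilon_j'$ and a sign matrix $\theta$, consider the operator
$$f\mapsto\sum_{i,j}\theta_{ij}\varepsilon_i\varepsilon_j'\,\mathbb E(\varepsilon_i\varepsilon_j'f).$$
These operators are uniformly bounded on $L_2(\ell_2(X))$, by Pisier's theorem and the Maurey–Khintchine inequality for lattices [11]. By (2) of Theorem 1.3, they are then uniformly bounded on $L_2(S_p)$.

Let $\theta$ be an $n\times n$ Hadamard matrix. The operator interchanges $\sum\varepsilon_i\varepsilon'_je_{ij}$ and $\sum\theta_{ij}\varepsilon_i\varepsilon'_je_{ij}$, whose norms are $n$ and $n^{1/2+1/p}$. This is a contradiction for large $n$. ■

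## 5 Concluding remarks

Our results are qualitative. The alphabets come from Ramsey's theorem. The constant $C'$ in Theorem 1.3 depends on the gaps between the limiting slopes, and we have no bound on it in terms of $C$. We also do not know whether Theorem 1.3 remains true without superreflexivity or sum stability.

The freedom to choose $\phi$ is essential to the proof. The classes of Section 3 force a single function to store a long pattern, and this fixes the scale of the embedding up to finitely many choices. A margin condition has no such rigidity, since it survives multiplying each entry by an arbitrary number larger than 1. Corollary 4.4 shows that, for the spaces considered, a comparison of Lipschitz constants implies a comparison of margins. We have not been able to decide the converse.

**Question 2** *Do Theorems 1.2 and 1.3 hold with $1/m$ in place of $L$?*

## References

[1] A. Andoni, R. Krauthgamer, I. Razenshteyn, Sketching and embedding are equivalent for norms, *SIAM J. Comput.* 47, 2018.

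[2] Y. Ashlagi, R. Livni, S. Moran, T. Waknine, Margin in abstract spaces, arXiv:2603.07221, 2026.

[3] S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, *Geom. Funct. Anal.* 9, 1999.

[4] S. Ben-David, N. Eiron, H.U. Simon, Limitations of learning via embeddings in Euclidean half spaces, *J. Mach. Learn. Res.* 3, 2002.

[5] Y. Fang, L. Hambardzumyan, N. Harms, P. Hatami, No complete problem for constant-cost randomized communication, *STOC*, 2024.

[6] R.L. Graham, B.L. Rothschild, J.H. Spencer, *Ramsey Theory*, 2nd ed., Wiley, 1990.

[7] D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* 2, 1987.

[8] R.C. James, Some self-dual properties of normed linear spaces, *Ann. of Math. Studies* 69, 1972.

[9] S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, *Studia Math.* 44, 1972.

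[10] S. Kwapień, On operators factorizable through $L_p$ space, *Mém. Soc. Math. France* 31–32, 1972.

[11] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.

[12] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman, Complexity measures of sign matrices, *Combinatorica* 27, 2007.

[13] N. Littlestone, Learning quickly when irrelevant attributes abound, *Machine Learning* 2, 1988.

[14] L. Lovász, B. Szegedy, Regularity partitions and the topology of graphons, in *An Irregular Mind*, Springer, 2010.

[15] M. Malliaris, S. Shelah, Regularity lemmas for stable graphs, *Trans. Amer. Math. Soc.* 366, 2014.

[16] S. Mendelson, Embedding with a Lipschitz function, *Random Structures Algorithms* 27, 2005.

[17] S. Mendelson, G. Schechtman, The shattering dimension of sets of linear functionals, *Ann. Probab.* 32, 2004.

[18] G. Pisier, Holomorphic semi-groups and the geometry of Banach spaces, *Ann. of Math.* 115, 1982.

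[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[20] M. Ribe, On uniformly homeomorphic normed spaces, *Ark. Mat.* 14, 1976.
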